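\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\DontPrintSemicolon

\begin{document}
\title{A Short Price-Based Optimality Proof for Multi-MEC Cooperative Caching of Equal-Size Tiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Price-Based Proof for Multi-MEC Cooperative Caching}
\institute{}
\maketitle

\begin{abstract}
Neighbouring mobile edge computing (MEC) servers can lower the latency of VR video by sharing their caches. For $N$ equal-size tiles and $M$ servers of total capacity $K$, Xia et al. proposed the optimized k-shortest paths (OKSP) algorithm to find a scheme of minimum average latency in time $O((KM+N)M\log N)$. Their analysis reduces caching to disjoint paths, invokes Suurballe's algorithm, and argues that OKSP simulates it on a smaller graph.

We prove the result directly, in their model with nonnegative caching profits. Each server is given a storage price, and one invariant on these prices yields both optimality after every round and the nonnegative edge lengths needed for the time bound. The only outside tools are Dijkstra's algorithm and balanced search trees. Like the original analysis, the proof concerns OKSP with every edge representing the best available move. A small example shows that the published sorted arrays can violate this condition, and we give an implementation that satisfies it within the same bound.

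\keywords{Cooperative caching \and Mobile edge computing \and K-shortest paths \and Storage prices}
\end{abstract}

\section{Introduction}
Panoramic VR video needs a high bit rate and a low delay. A common response is to cut the video into equal-size tiles and cache them on MEC servers near the viewers. When several servers cooperate, two goals compete for their storage. Copying a popular tile to many servers saves traffic between them, while storing many different tiles saves trips to the data center.

Xia, Chen, Tang, Yang and Wang \cite{xia} balance these goals with the OKSP algorithm. It fills one storage slot per round, by inserting a tile and then passing tiles along a chain of servers. Their main result is that the outcome is optimal and takes time $O((KM+N)M\log N)$. The argument has four parts: a reduction to edge-disjoint paths, Suurballe's optimality theorem and its absence of negative cycles \cite{suurballe}, an equivalence between the residual graph and a graph on the servers alone, and Johnson's reweighting \cite{johnson}.

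We replace this chain by one invariant. Suppose that each server charges a price per stored tile. We keep the prices such that the current scheme would be the best one even if capacities were ignored, and such that servers with free space are the cheapest. The only difficulty is to show that this survives a suitable price cut, and that can be checked one tile at a time in a few lines. This paper offers the following:
\begin{itemize}
\item[-] A self-contained proof that, for nonnegative profits and any tie-breaking, OKSP with best available moves is optimal after every round. It uses no flow network, residual graph, negative-cycle criterion or flow decomposition.
\item[-] An implementation with a single kind of data structure and the same time bound. It repairs an omission in the published pseudocode.
\end{itemize}

Earlier work is discussed in Sect.~\ref{sec:related}, and the model is recalled in Sect.~\ref{sec:system}. The whole proof is in Sect.~\ref{sec:strategy}. An example follows in Sect.~\ref{sec:example}, and closing remarks in Sect.~\ref{sec:conclusion}.

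\section{Related Work}\label{sec:related}
Exact cooperative placement is older than MEC. Leff et al. \cite{leff} study optimal replication in a remote caching architecture, and Korupolu et al. \cite{korupolu} solve hierarchical placement by a reduction to minimum-cost flow. Tokuyama and Nakano \cite{tokuyama} and Brenner \cite{brenner} give fast algorithms for transportation problems with many sources and few sinks. The model used here, the graph on the servers, the choice of path in each round, and the idea of one queue per pair of servers are all taken from Xia et al. \cite{xia}.

Prices as certificates are also classical. They underlie the Hungarian method \cite{kuhn}, and updating them by shortest-path distances is due to Tomizawa \cite{tomizawa} and to Edmonds and Karp \cite{edmonds}. Gul and Stacchetti \cite{gul} show that, for gross substitutes valuations, a suboptimal bundle can be improved by one addition, removal or exchange. Theorem~\ref{thm:cut} below is an elementary instance of that principle, and we prove it from scratch.

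The argument closest to ours is the market algorithm of Paes Leme and Wong \cite[Sect.~7]{paesleme}, which builds on work of Murota and lowers prices by distances in an exchange graph. It covers far more general valuations, and so it relies on the theory of gross substitutes and selects a shortest path with the fewest edges. We claim no novelty for the price method. Our point is that it applies directly to the small graph of OKSP, where the gains along any simple path add up exactly and no such theory is needed.

\section{System Architecture}\label{sec:system}
A collaboration domain has $M$ servers, and a data center holds $N\ge2$ equal-size tiles. Server $j$ has room for an integer number $P_j$ of tiles, and $K=\sum_jP_j\ge1$. A request goes first to its home server. If the tile is missing there, it is fetched from another server of the domain when possible, and from the data center otherwise.

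A \emph{scheme} $X$ gives for each tile $i$ the set $X_i$ of servers that store it. Let $n_j(X)$ be the number of tiles on server $j$. The \emph{size} of $X$ is $\sum_jn_j(X)$. The scheme is \emph{feasible} if $n_j(X)\le P_j$ for all $j$, and server $j$ is \emph{open} if $n_j(X)<P_j$.

\section{Cache Strategy}\label{sec:strategy}
We first express latency as a profit, then state the algorithm, and finally analyze it.

\subsection{Delay Analysis}
In the model of \cite{xia}, a request $r$ suffers an extra delay $cmm(r)$ if it is served by another server, and $cc(r)$ if it is served by the data center. The \emph{global profit} $g_i$ is the sum of $cc(r)-cmm(r)$ over all requests for tile $i$. The \emph{local profit} $v_{ij}$ is the sum of $cmm(r)$ over the requests for tile $i$ with home server $j$. The total latency is therefore a constant minus
\begin{equation}
F(X)=\sum_{i=1}^N\Big(g_i\,[X_i\ne\emptyset]+\sum_{j\in X_i}v_{ij}\Big),
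\end{equation}
where $[\cdot]$ is $1$ if the condition holds and $0$ otherwise. Minimizing the average latency means maximizing $F$ over feasible schemes.

The profits are the input, and they may be any numbers $g_i,v_{ij}\ge0$. The reduction in \cite{xia} also needs $g_i\ge0$, since its paths could otherwise bypass the edge that carries $g_i$. Arithmetic operations have unit cost.

\subsection{Abstraction Method}\label{sec:abstraction}
For a scheme $X$, consider a graph whose nodes are the servers and a source $s$. There are two kinds of \emph{move}, and the \emph{gain} of a move is the change it causes in $F$.

\smallskip
\textbf{Insertion \boldmath$s\to k$.} Put a copy of tile $i$ on a server $k\notin X_i$. The gain is $v_{ik}+g_i[X_i=\emptyset]$.

\textbf{Transfer \boldmath$j\to k$.} Take tile $i$ from a server $j\in X_i$ to a server $k\notin X_i$. The gain is $v_{ik}-v_{ij}$.
\smallskip

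The graph has an edge $(j,k)$ whenever some move $j\to k$ exists, where $j=s$ is allowed. The edge stands for such a move of largest gain, and $\gamma(j,k)$ denotes that gain. The gain of a path is the sum of the gains of its edges.

\smallskip
\textbf{The OKSP algorithm.} Start with the empty scheme. In each round, choose a simple path of largest gain from $s$ to an open server, and perform its moves. Stop when there is no such path.
\smallskip

This is the algorithm of \cite[Sect.~4.3]{xia}, written with gains in place of costs and without the sink, whose zero-weight edges only mark the open servers. No edge enters a server that holds every tile, so replacing $P_j$ by $\min(P_j,N)$ changes neither the problem nor the algorithm. We assume $P_j\le N$ from now on. Then $s$ has an edge to every open server.

\begin{theorem}\label{thm:path}
Performing the moves of a simple path from $s$ to $k$ raises $n_k$ by one, leaves every other $n_j$ unchanged, and changes $F$ by the gain of the path.
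\end{theorem}
\begin{proof}
Each server on the path receives one tile that it lacked, and each one except $k$ gives up one tile that it held. Thus the moves alter distinct tile--server pairs, even if a tile is used several times, and their local profits add up. Transfers preserve the number of copies of every tile, so only the initial insertion affects the global profit. \qed
\end{proof}

In particular, the algorithm runs for $K$ rounds, and after round $l$ its scheme is feasible and has size $l$.

\subsection{Model Analysis}
Give each server $j$ a real \emph{price} $p_j$, and put $p_s=0$. The net profit of a scheme $Y$ is
\[
L_p(Y)=F(Y)-\sum_jp_jn_j(Y)=\sum_iu_i^p(Y_i),
\]
where
\[
u_i^p(T)=g_i[T\ne\emptyset]+\sum_{j\in T}(v_{ij}-p_j).
\]
We say that $p$ \emph{supports} $X$ if $X$ maximizes $L_p$ over \emph{all} schemes, feasible or not. Equivalently, each $X_i$ maximizes $u_i^p$.

\begin{theorem}\label{thm:cut}
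Suppose that $p$ supports $X$, that $q_j\le p_j$ for all $j$, and that no single move from $X$ increases $L_q$. Then $q$ supports $X$.
\end{theorem}
\begin{proof}
Fix a tile $i$ and put $S=X_i$. We show that $u_i^q(T)\le u_i^q(S)$ for every set $T$ of servers. If $j\in S\setminus T$ and $k\in T\setminus S$, then transferring $i$ from $j$ to $k$ is a move, so $v_{ik}-q_k\le v_{ij}-q_j$. Replacing $k$ by $j$ in $T$ therefore does not decrease $u_i^q(T)$. Repeating this, we may assume $T\subseteq S$ or $T\supseteq S$.

If $T\subseteq S$, the price cut helps $S$ at least as much as $T$:
\[
u_i^q(T)-u_i^q(S)\le u_i^p(T)-u_i^p(S)\le0 .
\]
If $T\supseteq S$, then
\[
u_i^q(T)-u_i^q(S)\le\sum_{k\in T\setminus S}\big(u_i^q(S\cup\{k\})-u_i^q(S)\big)\le0 .
\]
Here the first step is an equality unless $S=\emptyset\ne T$, in which case the sum counts $g_i\ge0$ a total of $|T|$ times instead of once. The second step holds because each term comes from an insertion. \qed
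\end{proof}

\begin{theorem}\label{thm:inv}
At the start and after every round there are prices $p$ such that
\begin{itemize}
\item[\textup{(A)}] $p$ supports the current scheme $X$;
\item[\textup{(B)}] every open server has the lowest price among the servers.
\end{itemize}
\end{theorem}
\begin{proof}
At the start, give every server the price $\max_{i,j}(g_i+v_{ij})$. No scheme then has positive net profit, so (A) and (B) hold for the empty scheme.

Suppose they hold before a round. Define the \emph{length} of an edge as the net profit lost by its move:
\begin{equation}\label{eq:length}
\ell(j,k)=p_k-p_j-\gamma(j,k).
\end{equation}
Lengths are nonnegative by (A). The length of a path from $s$ to $k$ is $p_k$ minus its gain. Hence, by (B), the paths that OKSP may choose are exactly the shortest simple paths from $s$ to the set of open servers. Let $D$ be their length, and put
\begin{equation}\label{eq:update}
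d_j=\min\{\operatorname{dist}_\ell(s,j),\,D\},\qquad q_j=p_j-d_j .
\end{equation}
Then $0\le d_j\le D$ and $q_s=0$. The triangle inequality gives $d_k\le d_j+\ell(j,k)$ on every edge, that is, $\gamma(j,k)\le q_k-q_j$. So no move increases $L_q$, and $q$ supports $X$ by Theorem~\ref{thm:cut}.

Let the chosen path end at $k$. Its gain is $p_k-D=q_k$, which is exactly the price of the slot it fills. By Theorem~\ref{thm:path}, the new scheme has the same value of $L_q$ as $X$, so $q$ supports it too. This proves (A).

Every open server had the lowest price and received the largest possible cut $D$, and no full server becomes open. This proves (B). \qed
\end{proof}

\begin{theorem}[Main theorem]\label{thm:main}
Let all profits be nonnegative, and run OKSP as stated in Sect.~\ref{sec:abstraction}, breaking ties arbitrarily. After round $l$, its scheme maximizes $F$ among the feasible schemes of size $l$. Its final scheme has the minimum average latency among all feasible schemes. The algorithm can be implemented in time $O((KM+N)M\log N)$.
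\end{theorem}
\begin{proof}
\emph{Optimality.} Take $X$ and $p$ from Theorem~\ref{thm:inv}, and let $\lambda$ be the lowest server price. For a feasible scheme $Y$ of the same size as $X$, (A) gives
\[
F(Y)-F(X)\le\sum_jp_j\big(n_j(Y)-n_j(X)\big)=\sum_j(p_j-\lambda)\big(n_j(Y)-n_j(X)\big).
\]
No term of the last sum is positive, because $p_j>\lambda$ implies $n_j(X)=P_j$ by (B). This proves the first claim. The second follows because any feasible scheme can be filled up to size $K$ without decreasing $F$.

\emph{Time.} Store $X$ as a table, together with the numbers $|X_i|$ and $n_j(X)$, so that any gain is computed in constant time. For each of the $M^2$ possible edges $(j,k)$, keep the available moves $j\to k$ in a balanced search tree, ordered by gain and then by tile. Each tree has at most $N$ entries. Initially only the $M$ trees at $s$ are nonempty, so the setup costs $O(M^2+MN\log N)$.

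In each round, reading all $\gamma(j,k)$ costs $O(M^2\log N)$. Since the lengths \eqref{eq:length} are nonnegative, one run of Dijkstra's algorithm finds the path and the prices \eqref{eq:update} in time $O(M^2)$. The path alters fewer than $2M$ tile--server pairs. Altering the pair $(i,j)$ affects only the entries of tile $i$, and only in the fewer than $3M$ trees of edges incident with $j$ or $s$. So a round costs $O(M^2\log N)$, and there are $K$ rounds. \qed
\end{proof}

The first claim contains Theorem~4 of \cite{xia}, which is phrased in terms of paths in a source--tile--server--sink graph, with $P_j$ edges from server $j$ to the sink. There, $l$ edge-disjoint paths select $l$ distinct tile--server pairs that form a feasible scheme $Y$. Every feasible $Y$ of size $l$ arises in this way, and the cheapest paths selecting it have total cost $-F(Y)$. Hence OKSP attains the minimum cost of $l$ edge-disjoint paths for every $l\le K$.

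\section{Example}\label{sec:example}
The following instance illustrates the prices and explains our choice of data structure. It is not needed for the proof. There are three tiles $a,b,c$ and three servers with capacities $(1,1,2)$. The profits are
\[
(g_a,g_b,g_c)=(0,20,20),\quad v_a=(10,0,0),\quad v_b=(4,3,0),\quad v_c=(0,4,2).
\]
Table~\ref{tab:run} shows the run, which is unique up to the order of the first two rounds. The final scheme is $X_a=\{1\}$, $X_b=\{3\}$, $X_c=\{2,3\}$, with profit $56$.

\begin{table}[ht]
\centering
\caption{Rounds of the algorithm. Each arrow is labelled with its tile.}\label{tab:run}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Round} & \textbf{Path} & \textbf{Gain} & \textbf{Prices afterwards}\\ \hline
1 & $s\xrightarrow{b}1$ & 24 & $(24,24,24)$\\ \hline
2 & $s\xrightarrow{c}2$ & 24 & $(24,24,24)$\\ \hline
3 & $s\xrightarrow{a}1\xrightarrow{b}2\xrightarrow{c}3$ & 7 & $(10,9,7)$\\ \hline
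4 & $s\xrightarrow{c}2\xrightarrow{b}3$ & 1 & $(5,4,1)$\\ \hline
\end{tabular}
\end{table}

Tile $c$ is inserted on server 2 twice. The pseudocode in \cite{xia} keeps the insertions in sorted arrays, discards unavailable entries from the top, and never restores them. After round 2 it has discarded the entries $(24,c)$, $(23,b)$ and $(4,c)$ of server 2. In round 4 the edge $(s,2)$ then has gain $0$ instead of $4$, the best path has gain $0$, and the final profit is $55$.

The proof of Theorem~4 in \cite{xia} assumes that every available move is represented, so the fault lies in the bookkeeping and not in the method. The search trees above satisfy that assumption.

\section{Conclusion}\label{sec:conclusion}
For equal-size tiles and nonnegative profits, we have derived both the exactness and the running time of OKSP from one price per server. Two features of the model make the proof short: the net profit splits over the tiles, and transfers never change the global profit. An implementation must keep all available moves, including the reinsertion of a tile that has left a server, and this is possible within the original time bound.

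\appendix
\section{Appendix - OKSP with Prices}
Algorithm~\ref{alg} collects the steps used in the proof of Theorem~\ref{thm:main}.

\begin{algorithm}[ht]
\caption{OKSP with prices (all $P_j\le N$)}\label{alg}
$X\gets$ the empty scheme; build the trees of available moves\;
$p_s\gets0$; $p_k\gets\max_{i,j}(g_i+v_{ij})$ for every server $k$\;
\For{$l\gets1$ \KwTo $K$}{
 read a best move and its gain $\gamma(j,k)$ from each nonempty tree\;
 run Dijkstra's algorithm from $s$ with lengths $p_k-p_j-\gamma(j,k)$\;
 let $k^*$ be a nearest open server and $D$ its distance\;
 $p_j\gets p_j-\min\{\operatorname{dist}(s,j),D\}$ for every server $j$\;
 perform the moves on the path found to $k^*$, and update the trees\;
}
\Return $X$\;
\end{algorithm}

\begin{thebibliography}{12}
\bibitem{brenner} Brenner, U.: A faster polynomial algorithm for the unbalanced Hitchcock transportation problem. Oper. Res. Lett. \textbf{36}(4), 408--413 (2008)

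\bibitem{edmonds} Edmonds, J., Karp, R.M.: Theoretical improvements in algorithmic efficiency for network flow problems. J. ACM \textbf{19}(2), 248--264 (1972)

\bibitem{gul} Gul, F., Stacchetti, E.: Walrasian equilibrium with gross substitutes. J. Econ. Theory \textbf{87}(1), 95--124 (1999)

\bibitem{johnson} Johnson, D.B.: Efficient algorithms for shortest paths in sparse networks. J. ACM \textbf{24}(1), 1--13 (1977)

\bibitem{korupolu} Korupolu, M.R., Plaxton, C.G., Rajaraman, R.: Placement algorithms for hierarchical cooperative caching. J. Algorithms \textbf{38}(1), 260--302 (2001)

\bibitem{kuhn} Kuhn, H.W.: The Hungarian method for the assignment problem. Naval Res. Logist. Q. \textbf{2}, 83--97 (1955)

\bibitem{leff} Leff, A., Wolf, J.L., Yu, P.S.: Replication algorithms in a remote caching architecture. IEEE Trans. Parallel Distrib. Syst. \textbf{4}(11), 1185--1204 (1993)

\bibitem{paesleme} Paes Leme, R., Wong, S.C.: Computing Walrasian equilibria: fast algorithms and structural properties. arXiv:1511.04032 (2015)

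\bibitem{suurballe} Suurballe, J.W.: Disjoint paths in a network. Networks \textbf{4}(2), 125--145 (1974)

\bibitem{tokuyama} Tokuyama, T., Nakano, J.: Efficient algorithms for the Hitchcock transportation problem. In: Proc. 3rd ACM-SIAM Symposium on Discrete Algorithms (1992)

\bibitem{tomizawa} Tomizawa, N.: On some techniques useful for solution of transportation network problems. Networks \textbf{1}(2), 173--194 (1971)

\bibitem{xia} Xia, J., Chen, L., Tang, Y., Yang, T., Wang, W.: Multi-MEC cooperation based VR video transmission and cache using k-shortest paths optimization. arXiv:2303.04626 (2023)
\end{thebibliography}

\end{document}
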